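\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand{\TEL}{\operatorname{TEL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Rdet}{R_{\mathrm{det}}}

\title{A Short Proof of the Linear Deterministic Competitive Ratio\\
for Fully Online KV-Cache Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Ambrosio showed that, for total latency in the nonpreemptive KV-cache model
of Jaillet et al., the best deterministic competitive ratio on $n\geq2$
requests lies between $(n-1)/12$ and $n$ in the worst case over the memory size
$M$.  We give a shorter proof of a stronger statement.  For every $n\geq2$ and
every $M>n$, the best deterministic ratio at memory $M$ satisfies
\[
  \frac n4\leq\Rdet(n,M)\leq n.
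\]
Once the scheduler starts a request with $n$ output tokens, the adversary sends
$n-1$ one-token requests, one per round, each of which needs the entire memory.
The scheduler pays at least $n^2$, while serving the one-token requests on
arrival gives a schedule of cost less than $4n$.  As in the original theorem,
prompt lengths are limited only by the memory.
\end{abstract}

\section{Introduction}

A GPU serving a large language model can advance several requests at once,
provided that their KV caches fit in memory together.  Jaillet et
al.~\cite{Jaillet} modeled this as an online nonpreemptive scheduling problem
and showed that the deterministic competitive ratio for the total latency of
$n$ requests is $\Omega(\sqrt n)$.  D'Ambrosio~\cite{DAmbrosio} then showed
that the ratio is $\Theta(n)$ in the worst case over the memory size $M$.

The lower bound in~\cite{DAmbrosio} takes $M=2n(n-1)$.  It lets a long request
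grow to half the memory and then releases a burst of half-memory requests.  A
memory calculation shows that the burst must wait.  The optimum is estimated
separately for early and late bursts, and the quadratic memory absorbs the cost
of the burst queueing behind itself.

We keep the plan of one long request followed by short ones, which is classical
in single-machine scheduling, and choose an instance on which these estimates
are unnecessary.  Each short request takes all of the memory, so there is no
cache growth to track.  The short requests arrive one per round, so in
hindsight they never queue, and there is no quadratic term to absorb.  Finally,
they always leave one of two fixed windows free for the long request, so a
single bound on the optimum holds however long the scheduler waits.

\paragraph{Contribution and scope.}
The contribution is a simpler, self-contained proof of the full theorem
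of~\cite{DAmbrosio}.  The same argument raises the lower bound from $(n-1)/12$
to $n/4$ and applies at every memory $M>n$.  Its ingredients come from the
flow-time literature and are credited in Section~\ref{sec:related}.  The hard
instance has prompts of length $M-1$, and we make no claim about models that
allow only short prompts.

\section{Model and competitive ratio}\label{sec:model}

We use the model of~\cite{Jaillet} with the conventions of~\cite{DAmbrosio}.
The memory is an integer $M\geq2$, since no request fits when $M=1$.  An
instance $I$ is a finite set of labeled requests $q=(a_q,s_q,o_q)$.  The
arrival time $a_q\geq0$, prompt length $s_q\geq1$, and output length $o_q\geq1$
are integers with $s_q+o_q\leq M$.

A schedule gives each request an integer start $b_q\geq a_q$.  The request then
runs without interruption in the rounds of $[b_q,C_q)$, where $C_q=b_q+o_q$.
In the $i$th of these rounds it generates one token and holds $s_q+i$ units of
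memory.  The schedule is feasible if at most $M$ units are held in every round.
The latency of $q$ is $C_q-a_q$, and the cost of the schedule is the sum of the
latencies.  Write $\OPT(I)$ for the least cost of a feasible schedule.

A deterministic scheduler $A$ at memory $M$ produces a feasible schedule, of
cost $\TEL(I;A)$, for every instance $I$ of every size.  (A rule that leaves
some instance unfinished is assigned infinite ratio in~\cite{DAmbrosio}, so it
may be ignored.)  The scheduler must be \emph{causal}: the set of requests
started by time $t$ depends only on the requests with $a_q\leq t$.  In
particular, it is not told the number of requests.  Define
\[
  \Rdet(n,M)=\inf_A\ \sup_{|I|=n}\frac{\TEL(I;A)}{\OPT(I)},
  \qquad
  \Rdet(n)=\sup_M\Rdet(n,M).
\]

\begin{theorem}\label{thm:main}
Let $n\geq2$.  Then $\Rdet(n,M)\leq n$ for every $M$, and $\Rdet(n,M)\geq n/4$
for every $M>n$.  In particular,
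\[
  \frac{n-1}{12}<\frac n4\leq\Rdet(n)\leq n,
\]
and $\Rdet(n)=\Theta(n)$.
\end{theorem}

\section{The serial upper bound}\label{sec:upper}

Whenever no request is running and some request is waiting, start the waiting
request with the smallest label.  This rule is causal, and it is feasible
because requests run one at a time.

Let $W=\sum_q o_q$ be the total number of tokens.  While a request has arrived
and is unfinished, every round generates one of these tokens.  Each latency is
therefore at most $W$, and the cost is at most $nW$.  In any schedule the
latency of $q$ is at least $o_q$, so $\OPT(I)\geq W$.  Hence
$\Rdet(n,M)\leq n$.

\section{The full-memory lower bound}\label{sec:lower}

Fix $M>n$, and then any deterministic causal scheduler $A$ at memory $M$.  Let
$b$ be the round in which $A$ starts the long request
\[
  L=(0,1,n)
\]
when it is the only request.  Let $I$ consist of $L$ and the short requests
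\[
  S_j=(b+j,\,M-1,\,1),\qquad 1\leq j\leq n-1.
\]
All $n$ requests satisfy $s_q+o_q\leq M$.  A short request holds all $M$ units
during its one round, so it must run alone.

\paragraph{Online cost.}
No short request arrives by time $b$, so by causality $A$ starts $L$ at $b$ on
$I$ as well, and $L$ runs throughout $[b,b+n)$.  The short requests arrive
after $b$ and run alone, so their completion times are distinct integers
greater than $b+n$.  The $j$th smallest of them is thus at least $b+n+j$.
Subtracting the arrival times and adding the latency of $L$, which is at least
$n$, gives
\[
  \TEL(I;A)\geq n+\sum_{j=1}^{n-1}\bigl((b+n+j)-(b+j)\bigr)=n^2.
\]

\paragraph{Hindsight cost.}
Start every short request on arrival.  They occupy $n-1$ consecutive rounds,
which cannot meet both $[0,n)$ and $[2n,3n)$.  Run $L$ in a window that they
miss.  No two requests overlap, so this schedule is feasible.  Each short
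request has latency $1$, and $L$ has latency at most $3n$, so
\[
  \OPT(I)\leq(n-1)+3n<4n.
\]

Dividing the two bounds gives $\TEL(I;A)/\OPT(I)>n/4$.  As $A$ was arbitrary,
$\Rdet(n,M)\geq n/4$.  Together with Section~\ref{sec:upper}, this proves
Theorem~\ref{thm:main}.\qed

\section{Related work and scope}\label{sec:related}

The nearest earlier work is D'Ambrosio's~\cite{DAmbrosio}.  From it we take the
statement, the use of one-token requests with large prompts to prevent
batching, and the comparison of a serial policy with $\sum_q o_q$.  Our upper
bound is the usual greedy form of that comparison.

Once batching is prevented, the problem becomes nonpreemptive total flow time
on one machine, where a deterministic $\Omega(n)$ lower bound is classical.
Geng et al.~\cite[Section~1]{Geng} recall the argument and attribute it
to~\cite{KTW,CKZ}.  The adversary releases a unit job, waits until it starts or
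a timeout expires, and then releases $n-1$ jobs of a small length
$\varepsilon$.  A simultaneous burst of these jobs costs order $n^2\varepsilon$
even in hindsight, so the two job lengths must be separated by a factor of
order $n^2$, as they are in~\cite{DAmbrosio}.  Section~\ref{sec:lower} needs
neither this separation nor a timeout.

Releasing small jobs at the rate at which they can be served is also a standard
device in flow-time lower bounds; see Motwani, Phillips, and Torng~\cite{MPT}.
For one nonpreemptive machine, Bunde~\cite{Bunde} and Epstein and van
Stee~\cite{ES} give tight bounds in terms of the ratio $\Delta$ between the
longest and shortest jobs.  The order $\min(\Delta,n)$ in~\cite{ES} is the
single-machine counterpart of the fact that linear memory suffices here.  Our
proof combines these ideas and invokes none of the cited results.

For $2\leq M\leq n$, give $L$ output length $M-1$ in Section~\ref{sec:lower}.
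The online cost is then at least $n(M-1)$ by the same count, and the hindsight
bound is unchanged, so $\Rdet(n,M)\geq(M-1)/4$.  We do not determine the order
of $\Rdet(n,M)$ when $M$ is much smaller than $n$, nor the best constant in
Theorem~\ref{thm:main}.  The proof in~\cite{DAmbrosio} comes with a Lean
formalization; the present proof has not been machine-checked.

\begingroup
\small
\begin{thebibliography}{9}

\bibitem{Bunde}
D.~P. Bunde,
\newblock SPT is optimally competitive for uniprocessor flow,
\newblock \emph{Information Processing Letters} 90 (2004), 233--238.

\bibitem{CKZ}
C.~Chekuri, S.~Khanna, and A.~Zhu,
\newblock Algorithms for minimizing weighted flow time,
\newblock in \emph{Proceedings of the 33rd Annual ACM Symposium on Theory of
Computing}, 2001, pp.~84--93.

\bibitem{DAmbrosio}
I.~D'Ambrosio,
\newblock A tight linear deterministic competitive ratio for fully online
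KV-cache scheduling,
\newblock arXiv:2608.16944, 2026.

\bibitem{ES}
L.~Epstein and R.~van Stee,
\newblock Optimal on-line flow time with resource augmentation,
\newblock \emph{Discrete Applied Mathematics} 154 (2006), 611--621.

\bibitem{Geng}
Y.~Geng, E.~Sun, Z.~Yang, and Y.~Zhang,
\newblock Online flow time minimization: Tight bounds for non-preemptive
algorithms,
\newblock arXiv:2511.03485, 2025.

\bibitem{Jaillet}
P.~Jaillet, J.~Jiang, K.~Mellou, M.~Molinaro, C.~Podimata, and Z.~Zhou,
\newblock Online scheduling for LLM inference with KV cache constraints,
\newblock arXiv:2502.07115v5, 2026.

\bibitem{KTW}
H.~Kellerer, T.~Tautenhahn, and G.~J. Woeginger,
\newblock Approximability and nonapproximability results for minimizing total
flow time on a single machine,
\newblock \emph{SIAM Journal on Computing} 28 (1999), 1155--1166.

\bibitem{MPT}
R.~Motwani, S.~Phillips, and E.~Torng,
\newblock Nonclairvoyant scheduling,
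\newblock \emph{Theoretical Computer Science} 130 (1994), 17--47.

\end{thebibliography}
\endgroup
\end{document}
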